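# On the complexity of modulo scheduling and loop unrolling for a fixed processor

Claude

*Autonomous unpublished manuscript*

**Abstract** In the resource-constrained modulo scheduling problem (RCMSP), a compiler seeks a periodic schedule of minimum period for the unit-time operations of a loop. In practice the processor is fixed and only the loop varies. This paper determines the complexity of the problem for every fixed processor whose operation classes all use some resource, and every fixed bound $L\ge2$ on the latencies. A processor is called homogeneous if its resource constraints amount to a limit on the number of operations per cycle. On a homogeneous processor, the optimal period and the optimal makespan for that period are computed in polynomial time. If the loop is also strongly connected, the best throughput over all schedules, periodic or not, is reached by unrolling. The unrolling factor and the computing time are then polynomial in the size of the loop and its largest dependence distance. On every other processor, the RCMSP is NP-hard, the throughput problem for strongly connected loops with distances 0 and 1 is PSPACE-complete, and loops of $n$ operations may require an unrolling factor of $2^{\Omega(n^{1/4})}$.

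**Keywords** cyclic scheduling, resource-constrained modulo scheduling, retiming, loop unrolling, computational complexity

## 1 Introduction

In cyclic scheduling, a finite set of generic tasks is executed over and over under precedence and resource constraints, and iterations should be completed at the highest possible rate [11]. A central application is the software pipelining of inner loops on very long instruction word (VLIW) processors.

This paper deals with the usual model of software pipelining, the resource-constrained modulo scheduling problem (RCMSP). All iterations follow the same local schedule, and a new one starts every $\lambda$ cycles. The period $\lambda$ is minimized first, and the length of the local schedule second. A compiler may also unroll the loop before scheduling it, which can improve the throughput at the price of a larger code.

Exact methods mostly rely on integer linear programming [8, 9]. Ayala and Artigues [1] proved that the two classical families of formulations have the same linear relaxation, and derived stronger ones from the sets of tasks that can share a cycle. Some of their instances remained unsolved after weeks of computation. The RCMSP is indeed NP-hard when the processor is part of the input, since it contains acyclic scheduling [17], and also for certain fixed processors [3]. However, a compiler has a given target, with a few operation classes and small latencies. Two questions arise. For which targets can optimal software pipelining be done in polynomial time? How much unrolling does it need?

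Most polynomial methods are approximate. Decomposed software pipelining selects one retiming of the loop and schedules the resulting acyclic graph, with a ratio close to 2 on identical machines [5, 10] and weaker guarantees for general resources [2]. Munier [13] solved the two-machine case for a restricted form of loop-carried dependences. For strongly connected loops, Chrétienne [6] transferred to cyclic schedules the guarantee of the Coffman–Graham algorithm, which is exact on two machines. To our knowledge, no exact polynomial algorithm was available for general loops on three or more machines.

The acyclic problem with unit jobs was recently shown to be polynomial on three identical machines by OpenAI [15], and on any fixed number of them by Jansen [12], following the decompositions of [7, 14]. Two obstacles separate these results from the cyclic case. A modulo schedule has no first cycle, and there are exponentially many ways to cut it into acyclic pieces. Moreover, the classical finite-state argument gives only an exponential bound on the unrolling factor.

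We obtain three results. They concern processors in which every operation class uses some resource, and loops with bounded latencies. They depend on whether the processor is *homogeneous*, meaning that the feasibility of a set of operations depends only on its size.

First, on a homogeneous processor, a list of polynomially many retimings always contains an optimal one. As a consequence, the RCMSP with the period and makespan objectives is polynomial (Theorem 1).

Second, for a strongly connected loop on such a processor, an unrolling factor polynomial in the number of tasks and the largest distance reaches the best throughput of any schedule (Theorem 2).

Third, on every other processor the RCMSP is NP-hard. There, the throughput problem is PSPACE-complete and may need exponential unrolling, already for strongly connected loops with latencies 1 and 2 and distances 0 and 1 (Theorem 3).

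The model is defined in Section 2, and the acyclic tools, adapted from [15], are collected in Section 3. Sections 4, 5 and 6 prove the three theorems. Open questions are given in Section 7.

## 2 Problem Statement

A *processor* consists of finitely many resources, each with an integer availability, and finitely many operation classes, each with a nonnegative integer demand on every resource. A multiset of classes is *feasible* if its total demand respects all availabilities. We assume throughout that each class is feasible alone and has a positive demand on some resource. The *width* $m$ is the largest size of a feasible multiset. The processor is *homogeneous* if all multisets of size at most $m$ are feasible.

For example, the ST200 processor of [1, Table 2] is not homogeneous, since it accepts four ALU operations but not two MEM operations. Its restriction to the class ALU is homogeneous of width 4. Its restriction to ALUX, ODD and ODDX is homogeneous of width 2.

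A *loop* is a directed multigraph $G$ on $n$ tasks of unit duration, each belonging to a class. An arc $(i,j)$ has a latency $\theta_i^j\in\{0,\dots,L\}$ and a distance $\omega_i^j\in\mathbb N$. As usual, no circuit has total distance zero, so we number the tasks in a topological order of the arcs of distance zero. The processor and the integer $L\ge1$ are fixed.

A *schedule* gives an integer start time $\sigma_i^k$ to the instance $(i,k)$ of task $i$ in iteration $k$. The instances starting at any one time step must form a feasible set, and each arc imposes

$$\sigma_j^{k+\omega_i^j}\ge\sigma_i^k+\theta_i^j\qquad\forall k.\tag{1}$$

We view (1) as an arc between two instances. These arcs form an acyclic graph in which iteration numbers never decrease along a path.

A schedule is *$K$-periodic with period $T$* if $\sigma_i^{k+K}=\sigma_i^k+T$ for all $i$ and $k$. We extend such a schedule to all $k\in\mathbb Z$. A *modulo schedule* is the case $K=1$, written $\sigma_i^k=\sigma_i+k\lambda$. The RCMSP asks for a modulo schedule with all $\sigma_i\ge0$ that attains

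$$\min Lex(\lambda,C_{\max}),\qquad C_{\max}=1+\max_i\sigma_i .$$

The optimal period is at most $nL$, as shown by $\sigma_i=(i-1)L$.

The $K$-periodic schedules of $G$ are the modulo schedules of the loop unrolled $K$ times, which has $Kn$ tasks and the same latencies. Let $\lambda_K$ be their least mean period $T/K$. Let $OPT(k)$ be the least makespan of iterations $0,\dots,k-1$, and set

$$\lambda_\infty=\liminf_{k\to\infty}OPT(k)/k .$$

No schedule, periodic or not, spends less than $\lambda_\infty$ cycles per iteration in the long run. In particular $\lambda_\infty\le\lambda_K$ for all $K$. For instance, three independent tasks on a homogeneous processor of width 2 give $\lambda_1=2$ and $\lambda_2=\lambda_\infty=3/2$.

## 3 Acyclic scheduling framework

In this section the processor is homogeneous. We consider a finite acyclic graph with latencies, whose vertices are called jobs and are numbered topologically. The two lemmas below adapt the method of [15] to latencies. They serve as tools, and the ideas behind them belong to that work.

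Predecessors and successors are taken along nonempty paths. For a set $Z$, the sets $\mathrm{Pred}\,Z$ and $\mathrm{Succ}\,Z$ collect the predecessors and the successors of its members. In a schedule $\sigma$, a job $y$ is *ready* at $t$ if $\sigma(x)+\theta\le t$ for every arc $x\to y$ of latency $\theta$. The *block at $t$* is the set of jobs $x$ with $|\sigma(x)-t|<L$. It has at most

$$\mu=m(2L-1)$$

members. The same terms will be used for the instances of a loop.

For sets $X$ and $Z$, define

$$\mathrm{Bef}(X,Z)=\big(\mathrm{Pred}\,Z\cup(X\setminus\mathrm{Succ}\,Z)\big)\setminus Z,$$
$$\mathrm{Aft}(X,Z)=\big(\mathrm{Succ}\,Z\cup(X\setminus\mathrm{Pred}\,Z)\big)\setminus Z.$$

Let $Z$ be the block at $t$. Since start times do not decrease along arcs, we have the following property.

**(P)** $\mathrm{Bef}(X,Z)$ contains every job of $X\cup\mathrm{Pred}\,Z$ that starts by $t-L$. If all jobs of $X$ starting at $t+L$ or later lie in $\mathrm{Succ}\,Z$, then it contains no job starting after $t-L$. The symmetric statements hold for $\mathrm{Aft}(X,Z)$.

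**Lemma 1** *Let $\sigma$ be a schedule, let $u\le v$, and let $J$ be closed under predecessors. Suppose that one cannot feasibly exchange the start times of any $x\notin J$ and $y\in J$ with $u\le\sigma(x)<\sigma(y)\le v$. Let $t$ be the first step of $[u,v]$ at which no job of $J$ starting in $(t,v]$ is ready. Then*

*(a) each job of $J$ starting in $(t,v]$ has a predecessor starting in $(t-L,t]$;*

*(b) each job outside $J$ starting in $[u,t)$ has a successor starting in $[t,t+L)$.*

**Proof** The step $t$ exists because $v$ qualifies.

For (a), among the given job and its predecessors, take a minimal one $y$ that starts after $t$. It belongs to $J$, so it is not ready at $t$. Some arc $x\to y$ thus has $\sigma(x)>t-L$, and $\sigma(x)\le t$ by minimality.

For (b), among the given job and its successors, take a maximal one $x$ that starts before $t$. Then $x\notin J$. If (b) fails, all successors of $x$ start at $t+L$ or later. Since $u\le\sigma(x)<t$, some $y\in J$ starting in $(\sigma(x),v]$ is ready at $\sigma(x)$. It is also ready at $t$, whence $\sigma(y)\le t$. No arc joins $x$ and $y$, because $J$ is closed under predecessors and $y$ starts later than $x$. Exchanging them is therefore feasible, a contradiction. ∎

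A *rearrangement* of $\sigma$ on $[u,v]$ is a schedule obtained by reassigning the jobs of steps $u,\dots,v$ to these steps. We order schedules lexicographically: at the first step where they differ, we compare the sums of $2^x$ over the jobs $x$ of that step. A schedule is *minimal on $[u,v]$* if it is the least of its rearrangements on $[u,v]$. It then satisfies the hypothesis of Lemma 1 on each subinterval, for every $J=\{1,\dots,q\}$.

**Lemma 2** *Let $a_0<b_0$, and prescribe the jobs of the blocks at $a_0$ and $b_0$ with their start times. For fixed $m$ and $L$, one can decide whether placing the other jobs in $[a_0+L,b_0-L]$ can yield a schedule, and find one if so, in time polynomial in $b_0-a_0$ and the size of the graph.*

**Proof** A dynamic program joins partial schedules along blocks, and only considers job sets described by short formulas. Appendix I gives the complete argument. When all latencies equal 1 and $L=1$, this is the problem solved in [12, 15]. ∎

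## 4 Modulo scheduling on homogeneous processors

### 4.1 Bounding the distances

Fix a period $\lambda$. As in the decomposed formulation of [9, 1], write $\sigma_i=\tau_i+k_i\lambda$ with $0\le\tau_i<\lambda$. The vector $(k_i)$ is the *retiming*. The resource constraints involve only $\tau$, and the precedence constraints read

$$k_j-k_i\ge\left\lceil\frac{\theta_i^j+\tau_i-\tau_j}{\lambda}\right\rceil-\omega_i^j.\tag{2}$$

Given $\tau$, this system is solvable if and only if no elementary circuit has a positive sum of right-hand sides. The rounded term is at most $L$. Hence an elementary circuit using an arc of distance at least $nL$ is never an obstruction.

We *normalize* the loop by deleting these arcs, and then adding an arc of latency 1 and distance $nL$ from every task to every other task. The admissible vectors $\tau$ are unchanged, and every modulo schedule now satisfies

$$|\sigma_i-\sigma_j|\le nL\lambda.\tag{3}$$

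From an admissible $\tau$, a longest path computation in (2) recovers a retiming for the original loop with $0\le k_i\le(n-1)L$. In particular, a feasible period always admits a makespan of at most $nL\lambda$.

### 4.2 Reduction of the number of retimings

The exchange used in Lemma 1 is unsafe in a modulo schedule. All instances of the two tasks move together, and an arc between other instances of them may become violated. We use instead a move that winds around the period and delays no task.

**Lemma 3** *Suppose that a normalized loop has a modulo schedule of period $\lambda$ on a homogeneous processor. Then it has one with $\sigma_1=0$ and a step $t\in\{0,\dots,\lambda-1\}$ such that every instance ready at $t$ and starting after $t$ is an instance of task 1.*

**Proof** Allow negative start times. Among the schedules of period $\lambda$ with $\sigma_1=0$, choose one minimizing $\sum_i\sigma_i$. The minimum exists by (3).

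Suppose that no step has the required property. For each $t\in\{0,\dots,\lambda-1\}$, choose a task $i(t)\ne1$ and an integer $\delta(t)\ge1$ such that an instance of $i(t)$ is ready at $t$ and starts at $t+\delta(t)$. The map

$$f(t)=\sigma_{i(t)}\bmod\lambda$$

sends a finite set to itself, so it has a cycle $\Gamma$, possibly a fixed point. As $f$ permutes $\Gamma$, the tasks $i(t)$ with $t\in\Gamma$ are distinct.

Decrease $\sigma_{i(t)}$ by $\delta(t)$ for all $t\in\Gamma$ simultaneously. Each residue in $\Gamma$ loses one task and gains one, so the resource constraints hold by homogeneity. By periodicity, every moved instance goes to a step at which it was ready in the old schedule. No start time increases, so the precedence constraints hold as well. The sum has decreased and $\sigma_1$ is unchanged, a contradiction. ∎

**Lemma 4** *For a normalized loop on a fixed homogeneous processor, one can compute in polynomial time a list of retimings such that every feasible period is attained with a retiming from the list.*

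**Proof** Take $\sigma$ and $t$ from Lemma 3. Let $Z$ be the block at $t$, and let $I=\{(1,k):k\ge1\}$ be the set of instances of task 1 starting after $t$. We claim that the instances starting at $t+L$ or later are exactly those of

$$(\mathrm{Succ}\,Z\cup I\cup\mathrm{Succ}\,I)\setminus Z.\tag{4}$$

A member of (4) starts after $t-L$ and is not in $Z$, so it starts at $t+L$ or later. Conversely, consider an instance starting at $t+L$ or later. Among it and its predecessors, take a minimal one $y$ starting after $t$; there are finitely many to choose from. Either $y\in I$, or $y$ is not ready at $t$. In the second case, minimality gives a predecessor of $y$ starting in $(t-L,t]$, hence in $Z$. This proves the claim.

Let $\kappa_i$ be the first iteration in which task $i$ starts at $t$ or later. By the claim, $\kappa$ is determined by $Z$ and the start times of its members relative to $t$. Translating the schedule by $-t$ gives a schedule with retiming $-\kappa$.

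By (3), the numbers $\kappa_i$ and the iteration numbers occurring in $Z$ have absolute value at most $(n+1)L+1$. There are $O(n^2L)$ instances in this range, and paths between them stay in it. Enumerate all choices of at most $\mu$ of these instances and of their relative start times. For each choice, evaluate (4) in this range and list the resulting vector $-\kappa$ if it is defined. The number of choices is polynomial for fixed $m$ and $L$. ∎

Thus decomposed software pipelining loses nothing once its single retiming is replaced by this list and the remaining problem is solved exactly.

### 4.3 Optimal period and makespan

**Theorem 1** *Fix a homogeneous processor and $L\ge1$. For loops with latencies at most $L$ and arbitrary distances written in binary, a modulo schedule minimizing $Lex(\lambda,C_{\max})$ can be computed in polynomial time.*

**Proof** We first test a period $\lambda\le nL$. Normalize the loop and try each retiming of Lemma 4. With $\bar\omega_i^j=\omega_i^j+k_j-k_i$, we must place at most $m$ tasks in each step of $[0,\lambda-1]$ so that

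$$\tau_j+\bar\omega_i^j\lambda\ge\tau_i+\theta_i^j.$$

If some $\bar\omega_i^j$ is negative, the retiming is rejected. The arcs with $\bar\omega_i^j=0$ form an acyclic graph, since retiming preserves the distance of every circuit. An arc with $\bar\omega_i^j\ge1$ can be violated only if $\tau_i\ge\lambda-L+1$ and $\tau_j\le L-2$. Its ends then lie in the blocks at $\lambda$ and $-1$.

Enumerate the contents of these two blocks, leaving the steps outside $[0,\lambda-1]$ empty. Discard the choices that violate an arc between prescribed tasks. For each remaining choice, apply Lemma 2 to the acyclic graph. By Lemma 4, some call succeeds if and only if $\lambda$ is feasible. Trying $\lambda=1,\dots,nL$ gives the optimal period.

We now test whether this period allows $C_{\max}\le C$, where $1\le C\le nL\lambda$. Increase the width to $m+1$. Add a circuit of new tasks $g_0,\dots,g_{\lambda-1}$ with unit latencies, in which the arc entering $g_0$ has distance 1 and the others have distance 0. In a schedule of period $\lambda$, translated so that $g_0$ starts at 0, each $g_u$ starts at $u$. Exactly $m$ places per step remain for the original tasks.

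Write $C=a\lambda+u$ with $0\le u<\lambda$. For each original task $i$, add an arc $(g_0,i)$ of latency 0 and distance 0, and an arc $(i,g_u)$ of latency 1 and distance $a$. They express $0\le\sigma_i\le C-1$. No arc of distance zero enters $g_0$, so no circuit of distance zero appears. Applying the period test to this loop for each $C$ gives the optimal makespan. ∎

## 5 Optimal throughput and loop unrolling

Let $G$ be strongly connected, with distances at most $H\ge1$. Set

$$\Delta=nH,\qquad R=2\Delta+\mu .$$

### 5.1 States

This subsection applies to any processor of width $m$.

We may assume that every task has an arc to itself of latency 0 and distance 1, so that its instances start in order. To see this, sort the start times of each task in a schedule of $k$ iterations. Resource usage is unchanged. For an arc $(i,j)$ of distance $\omega$, at least $a+1$ of the $a+\omega+1$ earliest instances of $j$ have an iteration number of $\omega$ or more. They follow $a+1$ distinct instances of $i$ by at least the latency, so (1) survives the sorting. The added arcs thus preserve $OPT(k)$. As they cannot decrease $\lambda_K$, an equality $\lambda_K=\lambda_\infty$ proved with them also holds without them.

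With these arcs, $(i,a)$ precedes $(j,b)$ whenever $b\ge a+\Delta$.

The *state* of a schedule at time $t$ consists of the set of instances started before $t$ and the ages of those started in the last $L-1$ steps. In a finite schedule, instances with negative iteration numbers count as started long ago. The state determines which sets of instances may start at $t$, and each such set determines the next state. These rules are invariant under a shift of iteration numbers. We write $S+K$ for the state $S$ shifted by $K$ iterations.

A state is *centered* if the started instances of each task are those with iteration number below some bound in $(-R,R]$, and ages are recorded only for iterations greater than $-R$. There are at most $(L+1)^{2Rn}$ centered states.

Consider a schedule of $k$ iterations and an integer $r$ with $R\le r\le k-R$. Let $s_r$ be the first start time in the iterations $\ge r$, and $e_r$ the last start time in the iterations $\le r$. Then $s_r\le e_r$.

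**Lemma 5** *For $t\in[s_r,e_r]$, the block at $t$ only contains instances of iterations in $(r-R,r+R)$, and the state at $t$ is $S+r$ for a centered state $S$.*

**Proof** All instances of iterations $\ge r+\Delta$ start at $e_r$ or later, hence at $t$ or later. Suppose that an instance of an iteration $\ge r+R$ starts before $t+L$. It is preceded by all instances of iterations $r+\Delta,\dots,r+\Delta+\mu$. These all lie in the block at $t$, which is too small to hold them. Symmetrically, all instances of iterations $\le r-R$ start by $t-L$. Both statements follow. ∎

The next lemma is a form of the classical finite-state argument of cyclic scheduling.

**Lemma 6** *Let $\mathcal S$ be a set of at most $M$ centered states. Suppose that, for every $k$, some optimal schedule of $k$ iterations passes through a state of $\mathcal S+r$ for each $r\in[R,k-R]$. Then $\lambda_\infty$ is the least ratio $T/K$ such that $1\le K\le M$ and some sequence of $T$ steps leads from a state $S\in\mathcal S$ to $S+K$. Moreover $\lambda_\infty=\lambda_K$ for some $K\le M$.*

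**Proof** A sequence leading from $S$ to $S+K$ can be repeated with shifts in both directions. Since $S$ is centered, every instance is then started exactly once. This gives a $K$-periodic schedule of period $T$, so $T/K\ge\lambda_K\ge\lambda_\infty$.

Let $\bar\lambda$ be the least ratio, and let $k\ge2R+M$. Among the values $R,\dots,R+M$, there are $r<r'$ for which the schedule passes through $S+r$ and $S+r'$ with the same $S\in\mathcal S$. Put $K=r'-r$. The second state has more started instances, so it occurs $T\ge1$ steps after the first, and $T\ge K\bar\lambda$.

Delete these $T$ steps, and lower by $K$ the iteration numbers of all instances started afterwards. We obtain a schedule of $k-K$ iterations, so

$$OPT(k)\ge OPT(k-K)+K\bar\lambda.$$

Induction gives $OPT(k)\ge(k-2R-M)\bar\lambda$ for all $k$. Hence $\lambda_\infty\ge\bar\lambda$, which completes the proof. ∎

By Lemma 5, the set of all centered states satisfies the hypothesis. On any processor, $\lambda_\infty$ is therefore reached with an unrolling factor of at most $(L+1)^{2Rn}$.

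### 5.2 Reduction of the number of states

**Theorem 2** *Fix a homogeneous processor of width $m$ and $L\ge1$, and let $\mu=m(2L-1)$. Every strongly connected loop with $n$ tasks, latencies at most $L$ and distances at most $H\ge1$ satisfies $\lambda_\infty=\lambda_K$ for some*

$$K\le\big(4Ln(2nH+\mu)\big)^{\mu}.$$

*A $K$-periodic schedule of mean period $\lambda_\infty$ can be computed in time polynomial in $H$ and the size of the loop.*

**Proof** Number the instances of $k$ iterations by iteration and then by task. This order is topological. Choose an optimal schedule that is minimal on $[0,OPT(k)-1]$.

For $r\in[R,k-R]$, let $J_r$ be the set of instances of iterations less than $r$. Apply Lemma 1 to $J_r$ on $[s_r,e_r]$, obtaining a step $t_r$ with block $Z_r$. No member of $J_r$ starts after $e_r$, and no other instance starts before $s_r$. By Lemma 1 and (P), the instances starting by $t_r-L$ are exactly those of

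$$\mathrm{Bef}(J_r,Z_r).$$

Evaluating this expression over all iterations in $\mathbb Z$ only adds the negative iterations, which count as started. In that form it commutes with shifts.

Consequently, the state at $t_r$ shifted by $-r$ is determined by the members of $Z_r$, with iteration numbers taken relative to $r$ and start times relative to $t_r$. By Lemma 5, this state is centered, and the number of possibilities over all $k$ and $r$ is at most

$$\big(1+(2L-1)(2R-1)n\big)^\mu\le(4LnR)^\mu .$$

Lemma 6 gives the bound on $K$. Finally, apply Theorem 1 to the loop unrolled $K$ times, for each $K$ up to this bound, and keep the best schedule. ∎

## 6 Non-homogeneous processors

Fix a non-homogeneous processor. We show that a loop running on it can simulate any transition system described by a Boolean formula.

Let $\varphi(x,y)$ be a conjunction of nonempty clauses on two vectors of $\nu$ Boolean variables. A *trajectory* is a sequence $(z^k)_{k\in\mathbb Z}$ such that $\varphi(z^{k-1},z^k)$ holds for all $k$. Deciding whether a trajectory exists is the periodic satisfiability problem, which is PSPACE-complete by a theorem of Orlin [16]. As there are finitely many assignments, a trajectory exists if and only if a periodic one does.

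### 6.1 A rigid frame

There are a feasible multiset $V$ and classes $c,d$ such that $V+c$ is feasible and $V+d$ is not. Otherwise, replacing one class by another would always preserve feasibility, and the processor would be homogeneous. We fix three multisets.

- $V_0$ is a maximal feasible multiset. It is nonempty.
- $V_c$ is obtained by adding copies of $c$ to $V$ until $V_c+c$ is feasible and $V_c+2c$ is not. The multiset $V_c+d$ is infeasible.
- $V_d$ is such that $V_d+d$ is a maximal feasible multiset.

Take a sequence of $\ell\ge2$ *positions*, each of type $c$ or $d$, and put $P=2\ell$. The *frame* has a copy of $V_0$ at each even nominal time $0,2,\dots,P-2$. The odd times are the positions, and each has a copy of $V_c$ or $V_d$ according to its type.

We join all tasks of consecutive times by arcs of latency 1, and all tasks of consecutive even times by arcs of latency 2. Time $P$ stands for time 0 of the next iteration, so the arcs entering it have distance 1. The other arcs have distance 0.

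Every frame arc lies on a circuit of latency $P$ and distance 1. Hence $\lambda_\infty\ge P$. Call a schedule *tight* if it is $K$-periodic with period $KP$ for some $K$. Following such a circuit $K$ times shows that, in a tight schedule, all frame arcs hold with equality. Up to translation, the frame then runs at its nominal times.

We shall add *mobile* tasks, as many of class $c$ as there are $c$-positions and as many of class $d$ as there are $d$-positions. In a tight schedule, no mobile task starts at an even time. A mobile $d$-task needs a $d$-position and excludes all other mobile tasks from it. Counting over one period, every $d$-position receives one. The mobile $c$-tasks then go to the $c$-positions, at most one to each. Thus **every position holds exactly one mobile task, of its own type**.

### 6.2 Encoding the formula

Give a *label* to each variable $y_i$ and to each clause. If there are $\Lambda$ labels, give them distinct *sizes* in $\{\Lambda+1,\dots,2\Lambda\}$. For a label of size $e$, a *chain* is a path of $e$ mobile $c$-tasks followed by $e$ mobile $d$-tasks. A *letter* is a sequence of $e$ $c$-positions followed by $e$ $d$-positions. Such words are a standard device in acyclic reductions [3, 18]. Here we must also carry information from one iteration to the next, with no initial state to rely on.

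The mobile tasks are the following. All their arcs have latency 1, and an arc enters a chain at its first task and leaves it from its last.

- For each of the $2\nu$ literals $\alpha$ on a vector of $\nu$ variables, there are a chain $Y_\alpha$ with the label of its variable, a $d$-task $D_\alpha$ and a $c$-task $C_\alpha$. They are joined by arcs $Y_\alpha\to D_\alpha\to C_\alpha$ of distance 0.
- For each occurrence of a literal in a clause, there is a chain with the label of the clause. If the literal is $\alpha(y)$, the chain follows $Y_\alpha$ at distance 0. If it is $\alpha(x)$, the chain follows $C_\alpha$ at distance 1.

The positions of one iteration form the five phases of Table 1. Their numbers match those of the mobile tasks.

| Phase | Positions, in order |
|---|---|
| 1 | one letter per variable, then one letter per clause |
| 2 | $\nu$ positions of type $d$ |
| 3 | $\nu$ positions of type $c$, one letter per variable, then $h-1$ letters per clause of $h$ literals |
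| 4 | $\nu$ positions of type $c$ |
| 5 | $\nu$ positions of type $d$ |

Table 1: The positions of one iteration.

We confine the chains to phases 1–3 and the tasks $D_\alpha$ to phases 2–5. The tasks $C_\alpha$ are confined to the interval from phase 4 to phase 3 of the next iteration. Each window is imposed by two arcs of latency 1 and distance 0 or 1. One comes from a $V_0$-task just before the window, and the other goes to a $V_0$-task just after it.

The resulting loop $G_\varphi$ is strongly connected and has polynomial size. To see that no circuit has distance zero, order the frame by nominal times. Insert the chains at the beginning of phase 1, with the $Y_\alpha$ first, the $D_\alpha$ at the beginning of phase 2, and the $C_\alpha$ at the beginning of phase 4. All arcs of distance zero then go forward.

**Lemma 7** *$G_\varphi$ has a $K$-periodic schedule of period $KP$ if and only if $\varphi$ has a trajectory with $z^{k+K}=z^k$ for all $k$.*

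**Proof** Given the trajectory, schedule iteration $k$ as follows. If $\alpha$ is true in $z^k$, put $Y_\alpha$, $D_\alpha$ and $C_\alpha$ in phases 1, 2 and 4. Otherwise put them in phase 3, in phase 5, and among the first $\nu$ positions of the next phase 3. For each clause, put the chain of one true literal in phase 1 and the other chains in phase 3. All arcs are respected, and the choices can be made $K$-periodically.

Conversely, take a tight schedule and consider phase 1 of iteration $k$. Its $d$-positions can only hold chain tasks of this iteration. We show by induction that each letter is filled by one whole chain with the same label.

At the start of a letter of size $e$, each chain is finished or untouched. Consider the chains that supply its $d$-tasks. Their sizes sum to at least $e$, since they fill the $d$-positions. Their sizes also sum to at most $e$, since all their $c$-tasks must occupy $c$-positions of this letter. So they fill the letter and are finished at its end. Any two sizes sum to more than $2\Lambda$. Hence there is only one such chain, and it has the right label.

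Phase 1 thus executes one chain $Y_\alpha$ per variable, which defines an assignment $z^k$. It also executes one chain per clause, and no task $C_\alpha$.

In phase 2, no remaining chain can supply a $d$-task. This phase therefore holds the $\nu$ tasks $D_\alpha$ with $\alpha$ true in $z^k$. By the windows, phase 5 can only be filled by the other $\nu$ tasks $D_\alpha$. Phase 4 can only hold tasks $C_\alpha$ of iteration $k$ whose predecessor $D_\alpha$ has started. It thus holds those with $\alpha$ true in $z^k$. The other tasks $C_\alpha$ start after the next phase 1.

It follows that a clause chain executed in phase 1 of iteration $k$ belongs to a literal that is true in $(z^{k-1},z^k)$. Every clause is satisfied, and $(z^k)$ inherits the periodicity of the schedule. ∎

### 6.3 Consequences

**Theorem 3** *Fix a non-homogeneous processor in which every class uses some resource. Consider strongly connected loops with latencies in $\{1,2\}$ and distances in $\{0,1\}$.*

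*(a) Given a loop and an integer $P$, deciding whether $\lambda_1\le P$ is NP-complete.*

*(b) Deciding whether $\lambda_\infty\le P$ is PSPACE-complete.*

*(c) There are arbitrarily large loops, with $n$ tasks, for which $\lambda_K=\lambda_\infty$ requires $K\ge2^{\Omega(n^{1/4})}$.*

**Proof** (a) A certificate is a period at most $nL$ together with a vector $\tau$, checked through (2). For hardness, take $\varphi$ independent of $x$. By Lemma 7, $G_\varphi$ has $\lambda_1\le P$ if and only if $\varphi$ is satisfiable.

(b) By Section 5.1, $\lambda_\infty$ equals some $\lambda_K$. Hence $G_\varphi$ has $\lambda_\infty\le P$ if and only if it has a tight schedule. By Lemma 7, this happens if and only if $\varphi$ has a trajectory, which proves hardness.

For membership, apply Lemma 6 to all centered states. Guess $S$, $K\le(L+1)^{2Rn}$ and $T\le PK$. Then guess, one step at a time, a sequence leading from $S$ to $S+K$. The current state is stored as $n$ counters and a list of ages, using polynomially many bits. Savitch's theorem removes the nondeterminism.

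(c) Let $\varphi$ express $y=x+1\bmod2^\nu$. For each $j<i$, two clauses state that $y_i=x_i$ if $x_j=0$. For each $i$, two clauses state that $y_i\ne x_i$ if all lower bits of $x$ equal 1. There are $O(\nu^2)$ labels and literal occurrences, so $n=O(\nu^4)$. Trajectories exist, so $\lambda_\infty=P$. All their periods are multiples of $2^\nu$, and Lemma 7 gives the claim. ∎

## 7 Summary and Conclusions

We have classified the processors whose operation classes all use some resource. For every fixed latency bound $L\ge2$, and unless P = NP, the RCMSP with the period and makespan objectives is polynomial exactly on the homogeneous ones. For strongly connected loops with bounded distances, the same property separates polynomial from exponential unrolling, and a polynomial throughput problem from a PSPACE-complete one. The full ST200 resource model is on the hard side, which supports the use of integer programming in [1].

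Our polynomials have high degree, and we make no claim of practical efficiency. Some growth of the degree with the width is unavoidable unless FPT = W[2], already in the acyclic case [4].

Two questions are left open. The first is whether $\lambda_\infty$ can be computed in polynomial time on a homogeneous processor for loops that are not strongly connected, or whose distances are large and written in binary. The second is the classification for $L=1$, since our frame uses latency 2.

## Appendix I - Proof of Lemma 2

The proof follows the plan of [15]: short descriptions, lexicographic minimality, a sequence of separators, a central separator and time reversal. Blocks take the place of single time steps. We give all details because [12, 15] are stated without latencies.

**Descriptions.** Let the jobs be $1,\dots,N$. An *atom* is a set $\{1,\dots,q\}$, or one of the sets $Z$, $\mathrm{Pred}\,Z$, $\mathrm{Succ}\,Z$ with $|Z|\le\mu$. Let $\mathcal F_r$ be the family of sets given by Boolean formulas with at most $r$ occurrences of atoms. For fixed $r$ and $\mu$, it can be listed in polynomial time. If $X\in\mathcal F_r$ and $Z$ is a block, then $\mathrm{Bef}(X,Z)$ and $\mathrm{Aft}(X,Z)$ belong to $\mathcal F_{r+3}$.

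**The algorithm.** A *segment* consists of two times $a<b$ in $[a_0,b_0]$, the blocks at $a$ and $b$ with their start times, and a set of further jobs called its *interior*. A *solution* places the interior in $[a+L,b-L]$, respecting the width and all arcs between jobs of the segment. A schedule $\sigma$ of all jobs defines a segment $\sigma[a,b]$.

The algorithm examines, by increasing $b-a$, the polynomially many segments with interior in $\mathcal F_{26}$. If $b-a<2L$, there is no step to fill, and the segment is checked directly. Otherwise, for each $a<z<b$, it tries every pair of stored solutions with ends $(a,z)$ and $(z,b)$. If the union of some pair is a solution, it stores one such union. A segment with a stored solution is *solved*. Only valid solutions are stored, and the following rule holds.

**(G)** If $\sigma[a,z]$ and $\sigma[z,b]$ are solved and the interior of $\sigma[a,b]$ is in $\mathcal F_{26}$, then $\sigma[a,b]$ is solved.

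Indeed, the two solutions agree on the block at $z$. An arc joining jobs on opposite sides of that block goes forward, because $\sigma$ is a schedule. Its ends start at least $2L$ steps apart, so it is respected.

A *left bound* for $\sigma[a,b]$ is a set containing its interior and no job starting before $a+L$. A *right bound* contains the interior and no job starting after $b-L$. The intersection of a left bound and a right bound is the interior.

**Claim.** *Let $\sigma$ be a schedule, $a_0\le a\le b-L$, $b\le b_0$, $0\le p\le N$, $U\in\mathcal F_{11}$ and $D\in\mathcal F_7$. Suppose that*

1. *$\sigma$ is minimal on $[a,b-L]$;*
2. *$U$ contains all jobs starting in $[a,b-L]$, and each $x\in U$ with $x>p$ that starts before $a$ has a successor starting in $[a,a+L)$;*
3. *each $x\le p$ starting in $(a,b-L]$ has a predecessor starting in $(a-L,a]$;*
4. *$D$ is a right bound for $\sigma[a,b]$.*

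*Then $\sigma[a,b]$ is solved.*

Reversing time, the arcs and the numbering preserves the families $\mathcal F_r$ and rule (G), and gives a mirror claim. We prove both together by induction on $b-a$.

We first note a consequence, which uses the Claim only for segments shorter than the one it concerns.

**(S)** A segment $\sigma[a,b]$ with a left bound in $\mathcal F_{11}$ and a right bound in $\mathcal F_7$ is solved. By symmetry, the two families may be interchanged.

This is immediate if $b-a<2L$. Otherwise, make $\sigma$ minimal on $[a+L,b-L]$, which preserves the segment and its bounds. The Claim applies to $\sigma[a+L,b]$ with $p=0$, and (G) joins it to the short segment $\sigma[a,a+L]$.

**Step 1: a sequence of separators.** Put $t_p=a$. For $p<q\le N$, let $t_q$ be the step given by Lemma 1 for $J=\{1,\dots,q\}$ on $[a,b-L]$. Put $t_{N+1}=b$. These times are nondecreasing. For $p\le q\le N$ we have:

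- $(A_q)$ each $x\in U$ with $x>q$ that starts before $t_q$ has a successor starting in $[t_q,t_q+L)$;
- $(B_q)$ each $x\le q$ starting in $(t_q,b-L]$ has a predecessor starting in $(t_q-L,t_q]$.

For $q=p$, these are hypotheses 2 and 3. For $q>p$, Lemma 1 gives $(B_q)$, and gives $(A_q)$ when $x$ starts at $a$ or later. If $x$ starts before $a$, hypothesis 2 provides a successor $y>q$ starting in $[a,a+L)$. Either $y$ starts in $[t_q,t_q+L)$, or it starts in $[a,t_q)$ and Lemma 1(b) applies to it.

Let $Z_q$ be the block at $t_q$, and define

$$U_q=\mathrm{Aft}(U\setminus\{1,\dots,q\},Z_q)\in\mathcal F_{15},\qquad D_q=\mathrm{Bef}(D\cap\{1,\dots,q\},Z_q)\in\mathcal F_{11}.$$

By (P), $(A_q)$ and $(B_q)$, the set $U_q$ is a left bound for $\sigma[t_q,b]$, and $D_q$ is a right bound for $\sigma[a,t_q]$ when $a<t_q$. Put $D_{N+1}=D$.

The interior of $\sigma[t_q,b]$ is $U_q\cap D\in\mathcal F_{22}$. By (G), it suffices to solve each piece $\sigma[a',b']$ with $a'=t_{q-1}<b'=t_q$. Its interior is $W=U_{q-1}\cap D_q\in\mathcal F_{26}$. We may assume $b'-a'\ge2L$.

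**Step 2: splitting a piece.** Let $A$ and $B$ be the blocks at $a'$ and $b'$, and let $Q=W\cap\{q\}$. By $(B_{q-1})$ and, when $q\le N$, by $(A_q)$,

$$W\subseteq\mathrm{Succ}\,A\cup Q\cup\mathrm{Pred}\,B.\tag{5}$$

Let $J=\mathrm{Pred}\,B$. Choose a rearrangement $\sigma'$ of $\sigma$ on $[a'+L,b'-L]$ minimizing the sum of the start times of $J$. Lemma 1 applies to $\sigma'$ and $J$ on this interval, and gives a step $z$ with block $Z$. Define

$$D'=\mathrm{Bef}(J\setminus B,Z)\in\mathcal F_5,$$
$$U'=\mathrm{Aft}\big(((\mathrm{Succ}\,A\setminus A)\cup Q)\setminus J,\;Z\big)\in\mathcal F_7.$$

The jobs of $J\setminus B$ start by $b'-L$, and they include $W\cap J$. By Lemma 1 and (P), $D'$ is a right bound for $\sigma'[a',z]$.

The jobs in the first argument of $U'$ lie outside $J$ and start at $a'+L$ or later. By (5), they include $W\setminus J$. By Lemma 1 and (P), $U'$ is a left bound for $\sigma'[z,b']$.

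**Step 3: the two parts.** The segment $\sigma'[z,b']$ is shorter than $\sigma[a,b]$. It has the left bound $U'\in\mathcal F_7$ and the right bound $D_q\in\mathcal F_{11}$, so it is solved by (S).

For the other part, let $\sigma''$ be the least rearrangement of $\sigma'$ on $[a',z-L]$. It is also a rearrangement of $\sigma$ on $[a,b-L]$. By hypothesis 1,

$$\sigma\le\sigma''\le\sigma'$$

in lexicographic order. The schedules $\sigma$ and $\sigma'$ agree before $a'+L$, so $\sigma''$ agrees with them there. In particular $\sigma''[a',z]=\sigma'[a',z]$.

The Claim now applies to $\sigma''[a',z]$, with threshold $q-1$ and sets $U$ and $D'$. Hypothesis 1 holds by the choice of $\sigma''$. Hypotheses 2 and 3 follow from $(A_{q-1})$ and $(B_{q-1})$, because $\sigma''$ differs from $\sigma$ only on $[a'+L,b'-L]$. Hypothesis 4 was shown in Step 2. Since $z-a'<b-a$, this segment is solved by induction. Rule (G) then solves $\sigma'[a',b']=\sigma[a',b']$, which proves the Claim.

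Finally, suppose that the instance of Lemma 2 has a schedule $\sigma$. The complements of the two prescribed blocks are a left and a right bound for $\sigma[a_0,b_0]$, and both lie in $\mathcal F_1$. By (S), the algorithm finds a solution. ∎
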